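# Steiner Multicuts in Directed Graphs with an Excluded Minor

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the *directed Steiner multicut* problem. Given $k$ sets of terminals in a capacitated digraph, each of size at most $t$, the task is to remove edges of minimum total capacity so that no set remains inside one strongly connected component. This is the common generalization of the two problems treated by Klein, Plotkin, Rao and Tardos. We observe that in general digraphs it has no polylogarithmic approximation unless P = NP.

Our main result is a randomized polynomial-time $O(h^2\log^8(kt))$-approximation algorithm for digraphs whose underlying graph has no $K_h$ minor.

No such guarantee can be obtained by comparing the multicut with a flow. We prove that in these digraphs the gap between minimum multicut and maximum Steiner flow is at most $h^2\,2^{O(\sqrt{\log(kt)})}$, and that it is $2^{\Omega(\sqrt{\log(kt)})}$ on a family of digraphs of treewidth three.

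## 1 Introduction

### Directed Steiner Multicuts

Klein, Plotkin, Rao and Tardos [14] extended the minimum multicut problem in two directions. In the first, terminal pairs are replaced by terminal *sets*, each of which must be broken between connected components. In the second, the graph is *directed*, and each pair must be broken between strongly connected components. They gave polylogarithmic approximations for both. For sets in undirected graphs, Gupta, Nagarajan and Ravi [11] later obtained the ratio $O(\log T\log k)$, where $T\le kt$ is the number of terminals. For pairs in digraphs, see also [6, 18].

We ask whether the two extensions can be made together. The goal is then a cheapest set of edges whose removal leaves none of the $k$ given sets inside a strongly connected component. Reducing sets to pairs and applying [14, Theorem 3.1] gives an $O(t\log^2 k)$-approximation. Can the factor $t$ be made polylogarithmic, as it was in the undirected case?

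In general digraphs it cannot, for a simple reason given in Section 5. We show that it can in planar digraphs, and in every class of digraphs with an excluded minor. For $K_h$-minor-free digraphs we obtain the ratio $O(h^2\log^7T\,\log 2k)$. We know of no earlier polylogarithmic bound for sets of unbounded size, even in planar digraphs. The polylogarithmic algorithms of Kawarabayashi and Sidiropoulos [13] and of Chekuri and Jain [3] for planar digraphs concern pairs. We have not tried to optimize the exponent.

### Flows and Cuts

Both algorithms in [14] come with approximate max-flow min-cut theorems. In the combined problem, the commodity of a set is carried by strongly connected subgraphs that contain it. One might expect a polylogarithmic max-flow min-cut theorem to accompany our algorithm as well. In undirected graphs with $n$ nodes, for instance, the gap for concurrent Steiner flows is $O(\log n)$; see [12].

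This expectation is false. For every fixed $h\ge5$, the worst gap in $K_h$-minor-free digraphs is
$$2^{\Theta(\sqrt{\log(kt)})},$$
both for maximum sum flows and for concurrent flows with arbitrary demands. The lower bound holds at treewidth three. We do not know whether it holds in planar digraphs.

### Techniques

We first reduce to a rooted problem, in which one terminal of each set must be made unreachable from a source. We then split rooted instances recursively. The splitting procedure combines the clique-minor argument of Plotkin, Rao and Smith [15], which goes back to Alon, Seymour and Thomas [1], with Thorup's alternating in- and out-layers [19].

Recursing on separators made of short directed paths is the approach of Friggstad and Mousavi [7] to planar directed Steiner trees. Chekuri, Jain, Kulkarni, Zheng and Zhu [4] turned that recursion into a tree of polynomial size by recording a guessed budget at each vertex. We build such a tree for *cuts*. A network designer can simply buy a separator, whereas we need one that an unknown optimal cut leaves intact. We find it by passing from lengths to probabilities, as in the work of Räcke [17] and of Carr and Vempala [2].

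The algorithm optimizes over the sequences of budgets in this tree. Rounding a flow dual has to pay for all the sequences at once. This is where the bound $2^{O(\sqrt{\log(kt)})}$ comes from, and our example shows that the loss is real.

## 2 Decomposition

### 2.1 Definitions

Let $G=(V,E)$ be a digraph with positive rational capacities $u(e)$. Let $S_1,\dots,S_k$ be sets of terminals with $2\le|S_i|\le t$, and let $T=|\bigcup_iS_i|$. Minors and treewidth refer to the underlying undirected graph. Logarithms are to base 2.

An edge set $F$ *separates* $S_i$ if no strong component of $G-F$ contains $S_i$. We assume that the empty set separates no $S_i$. A *multicut* is an edge set that separates every $S_i$, and $\mathrm{OPT}$ is the least capacity of a multicut. When the sets have demands $d_i>0$, we write $d(F)$ for the total demand separated by $F$, and $\sigma^*$ for the minimum of $u(F)/d(F)$ over all $F$ with $d(F)>0$.

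A *connector* for $S_i$ is a strongly connected subgraph containing $S_i$. A *Steiner flow* gives nonnegative values to the connectors of each set, so that the total value using an edge $e$ is at most $u(e)$. Let $\phi^*$ be the maximum total value of a Steiner flow. Let $z^*$ be the largest $z$ for which some Steiner flow gives each set $S_i$ the value $zd_i$. An edge set that separates $S_i$ meets all its connectors, so $\phi^*\le\mathrm{OPT}$ and $z^*\le\sigma^*$.

Given lengths $\ell\ge0$, the *volume* of an edge set $F$ is $W(F)=\sum_{e\in F}u(e)\ell(e)$, and $W$ denotes the total volume. Let $w_\ell(S)$ be the least length of a connector for $S$. By linear programming duality:

- $\phi^*$ is the minimum of $W$ subject to $w_\ell(S_i)\ge1$ for all $i$;
- $z^*$ is the minimum of $W$ subject to $\sum_id_iw_\ell(S_i)\ge1$.

We often use the following fact. If $\theta$ is uniform in $[0,\Delta)$, then an edge $e$ leaves the out-ball of radius $\theta$ around a given node set with probability at most $\ell(e)/\Delta$. The same holds for edges entering an in-ball. A radius that is no worse than average can be found by trying all distances.

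A *rooted instance* $I=(U,A,X)$ consists of a node set $U$, a set $A$ of edges with heads in $U$, and terminals $X\subseteq U$. Its *sources* are the tails of edges of $A$ that lie outside $U$. An edge set *cuts off* a terminal $x$ if it meets every path in $A$ from a source to $x$. For $S\subseteq X$, let $c_I(S)$ be the least length of a subset of $A$ in which every node of $S$ is reachable from a source. This may be infinite.

### 2.2 From Multicuts to Rooted Cuts

We use the directed form of the region-growing lemma of Garg, Vazirani and Yannakakis [9].

**Lemma 2.1** [14, Lemma 3.2] Given $\epsilon,p>0$ and a node $s$, one can find in polynomial time a set $R\ni s$ of nodes within distance $\epsilon^{-1}\ln(p+1)$ from $s$, whose outgoing edges have capacity at most $\epsilon(W/p+W(e(R)))$. Here $e(R)$ is the set of edges with an end in $R$.

We call $R$ an *out-region* of $s$. Reversing the edges gives an *in-region*. The next lemma is a variant of [14, Theorem 3.1] in which the short walks stay inside their clusters.

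**Lemma 2.2** Given $\ell$ and $\delta>0$, one can find in polynomial time disjoint node sets, called *clusters*, a root in each cluster, and an edge set $D_0$ of capacity $O(\delta^{-1}\log^2T)\,W$ with the following properties.

1. No edge of $D_0$ has both ends in one cluster.
2. Every strong component of $G-D_0$ that contains a terminal lies in a cluster.
3. Every terminal lies on a closed walk of length at most $\delta$ that stays in its cluster and passes through the root.

*Proof:* Take $p=T$ and $\epsilon=4\delta^{-1}\ln(T+1)$. Beginning with $V$, we process a node set with $T'\ge1$ terminals and induced volume $W'$ as follows.

Suppose that some remaining terminal has an out-region, in the subgraph induced by the remaining nodes, with at most $T'/2$ terminals. Add the edges leaving this region in that subgraph to $D_0$, remove the region, and process it recursively. Treat in-regions symmetrically. There are at most $T'$ such steps, and they add capacity at most $2\epsilon W'$ in total.

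When no step is possible, the remaining nodes form a cluster, provided that they include a terminal. The out-region of any remaining terminal meets the in-region of any other, since each holds more than $T'/2$ terminals. Hence these terminals are within distance $\delta/2$ of one another inside the cluster, and any of them can be the root.

No cycle of $G-D_0$ meets both a region and the nodes that remained after its removal. The recursion has depth $O(\log T)$, and the sets processed at any one depth are disjoint. The lemma follows. ∎

Call $S_i$ *inner* if it lies in a cluster. All other sets are separated by $D_0$, and for them we put $Q_i=\emptyset$. For an inner set, let $Q_i$ be the edge set of the closed walk in property 3 for one terminal of $S_i$. Thus $\ell(Q_i)\le\delta$.

We now define one rooted instance $\hat I=(U,A,X)$. Take two disjoint copies of the subgraph induced by each cluster, and reverse the edges of the second copy. Let $U$ consist of the copies of all non-root nodes, $A$ of the edges with heads in $U$, and $X$ of the copies of terminals in $U$. For an inner set, let $\hat S_i\subseteq X$ consist of both copies of its non-root nodes. The instance has at most $2T$ terminals, and it is $K_h$-minor-free if $G$ is. The *projection* of a subset of $A$ is the corresponding set of edges of $G$.

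**Lemma 2.3** Let $S_i$ be inner.

1. If $F$ separates $S_i$, then the copies of the edges of $F$ cut off a node of $\hat S_i$.
2. If $\hat F$ cuts off a node of $\hat S_i$ and its projection $F$ avoids $Q_i$, then $D_0\cup F$ separates $S_i$.
3. $c_{\hat I}(\hat S_i)\ge w_\ell(S_i)$.

*Proof:* Paths from the sources to all nodes of $\hat S_i$ project to a connector for $S_i$. This proves the first and third claims.

For the second, suppose that $S_i$ lies in a strong component of $G-(D_0\cup F)$. This component lies in the cluster, and it contains the root because $Q_i$ survives. Paths in the component to and from the root then show that no node of $\hat S_i$ is cut off. ∎

### 2.3 Splitting a Rooted Instance

A *split* of $I=(U,A,X)$ consists of a *deleted* set $D\subseteq A$, a *protected* set $P\subseteq A$, and two rooted instances $I_j=(U_j,A_j,X_j)$, $j=1,2$. We require that $U_j\subseteq U$, that $A_j\subseteq A$, and that $X_1,X_2$ are disjoint subsets of $X$ of size at most $2|X|/3$. We also require the following.

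- Every path of $I$ that avoids $D$ and leads from a source to $x\in X_j$ ends with a path of $I_j$ from a source of $I_j$ to $x$.
- Every source of $I_1$ or $I_2$, and every node of $X\setminus(X_1\cup X_2)$, is a source of $I$ or is reachable from one using edges of $P$.

The sets $A_1$ and $A_2$ may overlap. The two requirements immediately give three properties.

**(P1)** If $F$ cuts off $x\in X_j$ in $I_j$, then $D\cup F$ cuts off $x$ in $I$.

**(P2)** If $F$ avoids $P$ and cuts off $x\in X$ in $I$, then $x$ belongs to some $X_j$, and $F$ cuts it off in $I_j$.

**(P3)** For every $S\subseteq X$, we have $c_I(S)\le\ell(P)+c_{I_1}(S\cap X_1)+c_{I_2}(S\cap X_2)$.

The following theorem is the only place where the excluded minor is used.

**Theorem 2.4** Let $I$ be a $K_h$-minor-free rooted instance with $2\le|X|\le N$, lengths $\ell$ and volume $W$. For $0<\epsilon\le1$ and $\beta>0$, one can find in polynomial time a split with
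$$\ell(P)\le\beta,\qquad W(A_1\cap A_2)\le2\epsilon W,\qquad u(D)=O\!\left(\frac{h^2\log N}{\epsilon\beta}\right)W.$$

*Proof:* Choose an integer $L=O(\epsilon^{-1}\log N)$ with $(1+\epsilon)^L\ge N+1$, and put $\Delta=\beta/(8h^2L)$. For $Z\subseteq U$, let $\mathrm{vol}(Z)$ be the volume of the edges of $A$ with heads in $Z$.

First put all edges longer than $\Delta$ in $D$. In the remaining graph, take an out-ball of radius less than $\Delta$ around the sources, and put its outgoing edges in $D$. With a suitable radius, these two steps cost at most $2W/\Delta$. Let $A'$ be the set of remaining edges with both ends in the ball. A path from a source that avoids $D$ uses only $A'$, and both ends of every edge of $A'$ are within distance $\Delta$ from the sources.

We maintain node sets $C\subseteq B\subseteq U$ and a family of *branch sets* in $U\setminus B$, whose union we call $M$. The branch sets are disjoint, connected and pairwise adjacent in the underlying graph of $A'$, so there are fewer than $h$ of them. We keep two invariants.

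(i) No edge of $A'\setminus D$ goes from $C$ to $U\setminus(C\cup M)$.

(ii) No edge of $A'\setminus D$ goes from $U\setminus(B\cup M)$ to $B$.

Initially $C=B=U$ and $M=\emptyset$. We repeat the following iteration while $|X\cap C|>2|X|/3$.

*Growing layers.* Work in the graph formed by the edges of $A'$ with both ends in $B$. Pick $x\in X\cap C$ and put $Z_0=\{x\}$. Let $Z_{i+1}$ consist of the nodes whose distance from $Z_i$, or to $Z_i$, is at most $\Delta$. Every edge has length at most $\Delta$, so an edge with one end in $Z_i$ has its other end in $Z_{i+1}$.

For an index $i$ chosen below, let $Y$ be an out-ball around $Z_i$ and let $Y'$ be an in-ball around $Z_{i+1}$, both of radius less than $\Delta$. Then
$$Z_i\subseteq Y\subseteq Z_{i+1}\subseteq Y'\subseteq Z_{i+2}.$$
Every edge leaving $Y$ or entering $Y'$ has its head in the *shell* $Z_{i+2}\setminus Z_i$. We can therefore choose the radii so that these edges have capacity at most $2\,\mathrm{vol}(Z_{i+2}\setminus Z_i)/\Delta$. Add them to $D$.

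*Case 1: $Z_{2L}$ contains at most half of $X\cap C$.* Choose an even $i$ with $0\le i\le2L-2$ and
$$\mathrm{vol}(Z_{i+2}\setminus Z_i)\le\epsilon\,(\mathrm{vol}(Z_i)+W/N).$$
Such an index exists, since otherwise $\mathrm{vol}(Z_{2L})+W/N>(1+\epsilon)^LW/N\ge W+W/N$. Replace $B$ by $B\setminus Y$ and $C$ by $C\setminus Y'$.

*Case 2: $Z_{2L}$ contains more than half of $X\cap C$.* Choose an even $i$ with $2L\le i\le4L-2$ and
$$\mathrm{vol}(Z_{i+2}\setminus Z_i)\le\epsilon\,(\mathrm{vol}(B\setminus Z_{i+2})+W/N).$$
It exists by the same argument, applied to the complements in reverse order. Replace $B$ by $Y'$ and $C$ by $C\cap Y$. Then discard every branch set that is not joined to the new $B$ by an edge of $A'$ in either direction.

Each node of the new $B$ is linked to $x$, inside $B$, by a chain of at most $4L$ directed paths, each of length at most $\Delta$ and traversed in either direction. For each remaining branch set, take such a chain from $x$ to one of its neighbors in $B$. These chains, together with $x$, form a new branch set, which we remove from $B$ and $C$. It is covered by at most $4Lh$ directed paths of length at most $\Delta$. All its nodes are ends of edges of $A'$. This includes $x$, because $|X\cap C|\ge2$ at the start of the iteration, and so $Z_{2L}\ne\{x\}$.

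*The invariants.* When $B$ and $C$ are replaced, any new violation of (i) or (ii) would be an edge leaving $Y$ or entering $Y'$, and these were deleted. A discarded branch set has no edge to or from $B$. Moving nodes from $B$ to $M$ creates no violation.

*The cost.* Each iteration removes $x$ from $C$, so there are at most $N$ iterations. The set against which a shell is charged, $Z_i$ or $B\setminus Z_{i+2}$, leaves $B$ for good. The shells therefore have total volume at most $2\epsilon W$, and $u(D)\le6W/\Delta$. A node enters $B\setminus C$ only from $Y'\setminus Y$, which lies in the shell. Hence $\mathrm{vol}(B\setminus C)\le2\epsilon W$ throughout.

*The split.* At the end put
$$U_1=B,\quad X_1=X\cap C,\qquad U_2=U\setminus(C\cup M),\quad X_2=X\cap U_2,$$
and let $A_j$ consist of the edges of $A'\setminus D$ with heads in $U_j$. Edges of $A_1\cap A_2$ have heads in $B\setminus C$, which gives the bound on their volume.

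The stopping rule gives $|X_1|\le2|X|/3$. In the last iteration at least half of $X\cap C$ stayed in $C\cup M$, so $|X_2|\le2|X|/3$.

Consider a path from a source to $x\in X_j$ that avoids $D$. Its part from its last node outside $U_j$ onward is a path of $I_j$ from a source of $I_j$. This is the first requirement.

By (i) and (ii), every source of $I_j$ is a source of $I$ or lies in $M$. The terminals outside $X_1\cup X_2$ also lie in $M$. The set $M$ is covered by at most $4Lh^2$ directed paths of length at most $\Delta$. Let $P$ consist of these paths and of shortest paths from the sources to their first nodes. Then the second requirement holds, and $\ell(P)\le8Lh^2\Delta=\beta$. ∎

## 3 Finding Approximately Minimum Multicuts

In this section we prove our main result.

**Theorem 3.1** There is a randomized polynomial-time algorithm that, given $h$ and an instance on a $K_h$-minor-free digraph, finds with probability at least $1/2$ a multicut of capacity $O(h^2\log^7T\,\log2k)\cdot\mathrm{OPT}$.

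The proof goes through a sequence of lemmas. They lead to a tree that represents all rooted cuts of a given capacity.

### 3.1 Random Splits

The first lemma is a standard use of duality [2, 17].

**Lemma 3.2** Let $b>0$. Suppose that a polynomial-time algorithm, given any $\ell\ge0$ of volume at most $b$, returns an object $\omega$ and a vector $a_\omega\ge0$ with $a_\omega\cdot\ell\le1$. Suppose that the encoding length of $a_\omega$ is polynomially bounded, independently of $\ell$. Then one can compute in polynomial time a distribution on such objects with $\mathbb E[a_\omega(e)]\le2u(e)/b$ for every edge $e$.

*Proof:* The system $\ell\ge0$, $u\cdot\ell\le b$, and $a_\omega\cdot\ell\ge2$ for all $\omega$, is infeasible. The given algorithm is a separation oracle for it. The ellipsoid method [10] finds polynomially many objects whose constraints already make it infeasible.

By the minimax theorem, some convex combination $\bar a$ of their vectors satisfies $\bar a\cdot\ell<2$ whenever $\ell\ge0$ and $u\cdot\ell\le b$. It can be found by linear programming. Now take $\ell$ equal to $b/u(e)$ on $e$ and to zero elsewhere. ∎

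**Lemma 3.3** Given a $K_h$-minor-free rooted instance with $2\le|X|\le N$, a budget $b>0$ and $0<\epsilon\le1$, one can sample in polynomial time a split that always has $u(D)=O(h^2\epsilon^{-2}\log N)\,b$, and such that for every edge $e$
$$\Pr[e\in P]\le4\epsilon u(e)/b,\qquad\Pr[e\in A_1\cap A_2]\le8\epsilon.$$

*Proof:* Apply Lemma 3.2 to Theorem 2.4 with $\beta=\epsilon$, using
$$a(e)=\frac{\mathbf 1[e\in P]}{2\epsilon}+\frac{u(e)\,\mathbf 1[e\in A_1\cap A_2]}{4\epsilon b}.$$
Each of the two terms contributes at most $1/2$ to $a\cdot\ell$. ∎

### 3.2 A Tree for Rooted Cuts

By a *subtree* of a rooted tree we mean a set of vertices closed under taking parents.

**Theorem 3.4** Let $I$ be a $K_h$-minor-free rooted instance with $1\le|X|\le N$, where $N\ge2$, and let $b>0$. In randomized polynomial time one can build a rooted tree with $N^{O(1)}$ vertices. Each vertex $\nu$ carries an edge set $D_\nu$ and has cost $u(D_\nu)$, and some leaves are labeled by terminals. The tree has the following properties.

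1. The union of the sets $D_\nu$ on the path from the root to a labeled leaf cuts off its label.
2. For every fixed $F\subseteq A$ with $u(F)\le b$, there is a subtree of expected cost $O(h^2\log^4N)\,b$ such that each terminal cut off by $F$ labels a vertex of this subtree with probability at least $9/10$.

*Proof:* Put $H=\lceil\log_{3/2}N\rceil$, $J=\lceil\log N\rceil$ and $\epsilon=1/(40H)$. The allowed *budgets* are $b2^{-j}$ for $0\le j\le J$. A vertex of the tree corresponds to an instance and a budget, and the root corresponds to $(I,b)$.

Consider a vertex $(I',b')$. If $I'$ has one terminal, the vertex is a leaf labeled by that terminal, and it carries a minimum-capacity set that cuts the terminal off in $I'$. Otherwise we sample a split of $I'$ from Lemma 3.3 with budget $b'$, and the vertex carries its deleted set. We create a child $(I_j,b'')$ for each part $I_j$ that has a terminal and for each allowed budget $b''\le b'$.

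The height is at most $H$. Budgets do not increase along a path, so there are at most $2^m\binom{m+J}{m}\le2^{2H+J}$ vertices at depth $m$. The first property follows from (P1).

For the second, let $f(I')$ be the capacity of the edges of $F$ that belong to $I'$. Select the root. At each selected vertex $(I',b')$, select for each part $I_j$ with a terminal the child whose budget is the smallest one that is at least $f(I_j)$. This child exists because $f(I_j)\le f(I')\le b'$. Finally, drop the labeled leaves whose label is not cut off by $F$ in their instance.

By Lemma 3.3, the expected value of $f(I_1)+f(I_2)$ is at most $(1+8\epsilon)f(I')$. The sum of $f$ over the selected vertices at one depth therefore has expectation at most $(1+8\epsilon)^Hb\le2b$. There are at most $N$ such vertices, since their terminal sets are disjoint. Except at the root, each has budget at most $2f(I')+b/N$. So the expected sum of the selected budgets at one depth is at most $5b$.

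A retained labeled leaf costs at most its budget, and every other selected vertex costs $O(h^2\log^3N)$ times its budget. Summing over the depths gives the bound on the cost.

Let $x$ be cut off by $F$, and follow $x$ down the selected vertices. At each of them, $F$ meets the protected set with conditional probability at most $4\epsilon f(I')/b'\le4\epsilon$. With probability at least $1-4\epsilon H=9/10$ this never happens. In that case (P2) shows that $x$ reaches a leaf at which it is still cut off by $F$. ∎

### 3.3 From the Tree to a Multicut

We use the rounding theorem of Garg, Konjevod and Ravi [8]. Consider a rooted tree on $n'$ vertices with vertex costs and with groups of leaves. Suppose that fractional vertex capacities $x\le1$ support a unit flow from the root to each group separately. Then one can sample in polynomial time a subtree whose expected cost is $O(1)$ times the cost of $x$, and which meets each group with probability $\Omega(1/\log 2n')$.

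**Lemma 3.5** If a subtree of cost $c$ meets at least half of the groups, then in polynomial time one can find, with constant probability, a subtree of cost $O(c\log 2n')$ that meets at least a sixth of them.

*Proof:* Find the cheapest $x$ that supports a flow of value $y_i\le1$ to each group $i$, where the $y_i$ average at least $1/2$. It costs at most $c$. At least a third of the groups have $y_i\ge1/4$, and $\min(1,4x)$ supports a unit flow to each of these. The union of $O(\log 2n')$ independent roundings meets each of them with probability at least $9/10$. Apply Markov's inequality to the cost and to the number of these groups that are missed. ∎

Cutting off a terminal is not enough, because the whole set might be cut off and remain strongly connected. We guard against this by raising the capacities along the walks $Q_i$.

*Proof of Theorem 3.1.* By trying polynomially many values, we may assume that $\mathrm{OPT}\le b\le2\,\mathrm{OPT}$. Let $F^*$ be an optimal multicut. Put $\alpha=\Theta(h^2\log^5T)$, with a sufficiently large constant, and $\delta=1/(12\alpha)$. We describe one round, applied in $G$ to the $k'$ sets that are not yet separated.

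For lengths of volume at most $b$, Lemma 2.2 gives clusters, a set $D_0$ of capacity $O(\alpha\log^2T)\,b$, and walks $Q_i$. The vector
$$a(e)=\frac{|\{i:e\in Q_i\}|}{k'\delta}$$
satisfies $a\cdot\ell\le1$. Sample one such decomposition using Lemma 3.2, and put $u'=u+ba$. Then $\mathbb E[u'(F^*)]\le3b$, so $u'(F^*)\le6b$ with probability at least $1/2$. Assume that this holds. If no set is inner, $D_0$ separates all the sets, so assume also that some set is inner.

Build the tree of Theorem 3.4 for $\hat I$, with capacities $u'$, budget $12b$ and $N=2T$. For each inner set, form the group of leaves labeled by nodes of $\hat S_i$. By Lemma 2.3, the copies of $F^*$ cut off a node of every $\hat S_i$. Theorem 3.4 and Markov's inequality show that, with probability at least $3/5$, some subtree of cost $O(h^2\log^4T)\,b$ meets half of the groups.

With constant probability, Lemma 3.5 then finds a subtree of cost at most $\alpha b$ that meets a sixth of the groups. This fixes the constant in $\alpha$, which does not depend on $\delta$. Let $\hat F$ be the union of the edge sets in this subtree, and let $F$ be its projection.

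We have $a(F)\le u'(F)/b\le\alpha$, so $F$ meets at most $\alpha\delta k'=k'/12$ of the walks $Q_i$. The set $\hat F$ cuts off a node of $\hat S_i$ for at least a sixth of the inner sets, and $D_0$ separates the sets that are not inner. By Lemma 2.3, $D_0\cup F$ separates at least $k'/6-k'/12=k'/12$ sets. Its capacity is $O(h^2\log^7T)\,b$.

A round thus succeeds with constant probability, and we discard the rounds that fail. With probability at least $1/2$, all the sets are separated after $O(\log2k)$ rounds. ∎

## 4 Directed Steiner Flows

In this section we determine how well flows bound multicuts. We prove the following two theorems.

**Theorem 4.1** There is $\Gamma=h^2\,2^{O(\sqrt{\log T})}$ such that every instance on a $K_h$-minor-free digraph satisfies
$$z^*\le\sigma^*\le\Gamma z^*,\qquad\phi^*\le\mathrm{OPT}\le\Gamma\log(2k)\,\phi^*.$$

**Theorem 4.2** For every integer $g\ge1$ there is an instance on a digraph of treewidth at most three with $\log(kt)=O(g^2)$ and
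$$\max(z^*,\phi^*)\le2g+1,\qquad\min(\sigma^*,\mathrm{OPT})\ge2^{g-1}.$$

Graphs of treewidth three have no $K_5$ minor, and $\log 2k\le2^{O(\sqrt{\log(kt)})}$. So for fixed $h\ge5$ the two theorems match up to the constant in the exponent.

### 4.1 Rounding the Dual

We begin with rooted instances.

**Lemma 4.3** Let $I$ be a $K_h$-minor-free rooted instance of volume $W$ with at most $N$ terminals, where $N\ge2$, and put $\lambda=\lceil\sqrt{\log N}\,\rceil$. There is a random edge set of expected capacity $h^22^{O(\lambda)}W$ that, for each $S\subseteq X$ with $c_I(S)\ge1$, cuts off a node of $S$ with probability at least $4^{-\lambda}/2$.

*Proof:* To *divide* an instance with overhead $\beta$, apply Theorem 2.4 recursively to depth $2\lambda$, with parameters $1/(4\lambda)$ and $\beta4^{-\lambda}$. Instances with at most one terminal are not split. There are fewer than $4^\lambda$ splits. We obtain a deleted set $D$ and instances $I_1,I_2,\dots$ with disjoint terminal sets, each of size at most $\max(1,2^{-\lambda}|X|)$. Their total volume is at most $(1+1/(2\lambda))^{2\lambda}W\le3W$. Property (P1) holds for each of them, and (P3) gives
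$$c_I(S)\le\beta+\sum_ic_{I_i}(S\cap X_i).\tag{1}$$
Moreover, $u(D)\le2^{-\lambda-1}\Lambda W/\beta$ for some $\Lambda=h^22^{O(\lambda)}$ with $\Lambda\ge1$.

Let $J=\lambda+2$, and put $p_j=2^{-\lambda j}$ for $0\le j\le J$. For an instance $I$ with at most $2^{\lambda m}$ terminals, define a random edge set $F_m(I,j)$ as follows.

- If $m=0$, take the edges leaving the out-ball around the sources whose radius is uniform in $[0,p_j)$.
- If $m>0$, *activate* each index $j'$ with $j\le j'\le J$ independently with probability $p_{j'}/p_j$. For each active $j'$, divide $I$ with overhead $2^{-\lambda-1}p_{j'}$, and take $D$ together with independent samples of all the sets $F_{m-1}(I_i,j')$.

We claim that $\mathbb E[u(F_m(I,j))]\le\Lambda8^m2^{J-j}W/p_j$. This is clear for $m=0$. For $m>0$, induction bounds the expectation by
$$\sum_{j'=j}^J\frac{p_{j'}}{p_j}\left(\Lambda+3\Lambda8^{m-1}2^{J-j'}\right)\frac W{p_{j'}}\le\Lambda8^m2^{J-j}\frac W{p_j}.$$

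Next put $x_m(I,S)=\max(0,\,c_I(S)-mp_J|S|)$. We claim that
$$\Pr[F_m(I,j)\text{ cuts off a node of }S]\ge4^{-m}\min(1,\,x_m(I,S)/p_j).\tag{2}$$
For $m=0$ there is at most one terminal, and the claim is immediate.

Let $m>0$ and $y=\min(p_j,x_m(I,S))$. We may assume that $y>0$. Let $j'\le J$ be the largest index with $p_{j'}\ge y$, and let $\beta=2^{-\lambda-1}p_{j'}$. If $j'<J$ then $\beta\le y/2$, and if $j'=J$ then $\beta\le p_J$. In both cases (1) gives
$$\sum_ix_{m-1}(I_i,S\cap X_i)\ge y+p_J-\beta\ge y/2.$$
Given that $j'$ is active, induction and (P1) show that a node of $S$ is cut off with probability at least
$$1-\exp\!\left(-4^{-(m-1)}\frac y{2p_{j'}}\right)\ge4^{-m}\frac y{p_{j'}}.$$
Multiplying by $p_{j'}/p_j$ proves (2).

The required set is $F_\lambda(I,0)$. Indeed $N\le2^{\lambda^2}$, so $\lambda p_J|S|\le\lambda4^{-\lambda}\le1/4$, and hence $x_\lambda(I,S)\ge3/4$ whenever $c_I(S)\ge1$. ∎

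**Lemma 4.4** If $G$ is $K_h$-minor-free and $w_\ell(S_i)\ge1$ for every $i$, then $\sigma^*\le h^22^{O(\sqrt{\log T})}\,W/\sum_id_i$.

*Proof:* Normalize so that $\sum_id_i=1$. For $N=2T$, write $\mu W$ and $\gamma$ for the bounds on capacity and probability in Lemma 4.3. Apply Lemma 2.2 with $\delta=\gamma/(8\mu)$, and put
$$u'(e)=u(e)+\frac W\delta\sum_{i:\,e\in Q_i}d_i.$$
Under $u'$, the graph $G$ has volume at most $2W$, so $\hat I$ has volume at most $4W$. Apply Lemma 4.3 to $\hat I$ with these capacities, and let $F$ be the projection of the result. Then $\mathbb E[u'(F)]\le4\mu W$.

The sets whose walks meet $F$ have total demand at most $\delta u'(F)/W$, whose expectation is at most $\gamma/2$. By Lemma 2.3, $\mathbb E[d(D_0\cup F)]\ge\gamma/2$. Also $\mathbb E[u(D_0\cup F)]\le(4\mu+O(\delta^{-1}\log^2T))W$. Some outcome has ratio at most the ratio of these expectations. ∎

### 4.2 Arbitrary Demands

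It remains to handle sets whose connectors have very different lengths. The next lemma plays the role of the demand-grouping arguments of [16, 14], but works on the dual side.

For an edge $e=vw$, let $\rho(e)$ be the minimum over terminals $x$ of $\mathrm{dist}_\ell(x,v)+\ell(e)+\mathrm{dist}_\ell(w,x)$, and call a minimizing terminal the *witness* of $e$. For $\kappa>0$ define
$$\ell_\kappa(e)=\begin{cases}\ell(e)&\text{if }\kappa/(4T^2)\le\rho(e)\le T^4\kappa,\\ \ell(e)/T^4&\text{otherwise.}\end{cases}$$

**Lemma 4.5** If $w_\ell(S_i)\ge\kappa$, then $w_{\ell_\kappa}(S_i)\ge\kappa/2$.

*Proof:* Suppose that a connector $\tau$ has $\ell_\kappa(\tau)<\kappa/2$. Then $\ell(\tau)<T^4\kappa/2$, so every edge of $\tau$ has $\rho(e)\le2\ell(\tau)<T^4\kappa$. Call an edge *low* if $\rho(e)<\kappa/(4T^2)$. The other edges of $\tau$ have total $\ell$-length less than $\kappa/2$.

Order $S_i$ cyclically, and join consecutive terminals by at most $T$ paths in $\tau$. On each path take the first low edge, with witness $x$. Replace the stretch from this edge to the last low edge with witness $x$ by a walk through $x$ of $\ell$-length less than $\kappa/(2T^2)$. Continue in the same way on the rest of the path.

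There are at most $T$ replacements on each path, and they remove all its low edges. The resulting walks form a connector of $\ell$-length less than $\kappa/2+\kappa/2$, a contradiction. ∎

*Proof of Theorem 4.1.* Let $\ell$ be an optimal dual solution for $\phi^*$, so that $W=\phi^*$. When $k'$ sets remain, Lemma 4.4 with unit demands separates some of them at a cost of at most $h^22^{O(\sqrt{\log T})}W/k'$ each. Repeating this and summing the harmonic series proves the bound on $\mathrm{OPT}$.

Now let $\ell$ be an optimal dual solution for $z^*$. For each integer power of two $\kappa$, form the class of sets with $\kappa\le w_\ell(S_i)<2\kappa$, and let $d^{(\kappa)}$ be its total demand. Then $\sum_\kappa\kappa d^{(\kappa)}\ge1/2$.

The value $w_\ell(S_i)$ lies between the largest distance within $S_i$ and $T$ times that distance. So at most $T^2(\log T+2)\le T^4$ classes are nonempty. Each edge satisfies the first condition in the definition of $\ell_\kappa$ for $O(\log T)$ values of $\kappa$. Thus the volumes $W_\kappa$ of the functions $\ell_\kappa$, over the nonempty classes, sum to $O(\log T)W$.

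Some class therefore has $W_\kappa/(\kappa d^{(\kappa)})=O(\log T)\,z^*$. By Lemma 4.5 we may apply Lemma 4.4 to this class with lengths $2\ell_\kappa/\kappa$. This proves the bound on $\sigma^*$. ∎

We also obtain a directed form of the Steiner decomposition theorem [14, Theorem 2.9].

**Corollary 4.6** If $G$ is $K_h$-minor-free and $w_\ell(S_i)\ge\delta>0$ for every $i$, then some multicut has capacity at most $\Gamma\log(2k)\,W/\delta$.

*Proof:* The function $\ell/\delta$ is a feasible dual solution, so $\phi^*\le W/\delta$. ∎

### 4.3 The Lower Bound

The example has $2^g$ types of terminal sets. A cheap cut can be tailored to one type at each terminal, but not to two.

*Proof of Theorem 4.2.* Put $q=2^g$ and $m=2g+1$. The nodes are a root $r$ and all strings of length $1,\dots,m$ over an alphabet of $q^2$ letters. The *level* of a string is its length, and strings of level $m$ are *leaves*.

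Each string $v$ has an incoming edge $e_v$ whose capacity and length both equal $q^{-|v|}$. This edge comes from $r$ if $|v|$ is odd. It comes from the parent of $v$, obtained by removing the last letter, if $|v|$ is even. We add *heavy* edges of capacity $q$ and length zero:

- from each string of even level less than $2g$ to its grandchildren;
- from each string of level $2g$ to its children;
- from each leaf to $r$.

The bags formed by $r$, a string, its parent and its grandparent give a tree decomposition of width at most three. Each level has volume one, so $W=m$.

Let $x$ be a leaf, and let $x_j$ be its prefix of length $j$. A simple path from $r$ to $x$ is either the edge $e_x$, or it consists of $e_{x_{2i-1}}$ and $e_{x_{2i}}$, for some $1\le i\le g$, followed by heavy edges.

*The sets.* A *type* declares one level in each pair $\{2i-1,2i\}$, $1\le i\le g$, to be *narrow*. All other levels, including $m$, are *wide*. Put $n_0=1$. Put $n_j=q^j$ if level $j$ is wide and $n_j=q^{j-1}$ if it is narrow. Then $n_j/n_{j-1}\in\{1,q,q^2\}$.

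For each position $j$, divide the alphabet into consecutive intervals of $n_j/n_{j-1}$ letters. A *box* of the given type is the set of leaves obtained by choosing one interval in each position. It has $n_j$ distinct prefixes of length $j$, each shared by a $1/n_j$ fraction of its leaves.

The terminal sets are the boxes, each with $r$ added. Choose a type uniformly at random, and then a box of that type uniformly at random. The demand of a set is the probability that its box is chosen. We have $k\le q^{2m+1}$ and $t=q^m+1$, so $\log(kt)=O(g^2)$.

*The flow.* For every leaf $x$ of a box, a connector contains the edge $e_v$ for some prefix $v$ of $x$ at a wide level, possibly $v=x$. The length $q^{-|v|}$ of this edge equals the fraction of the box that has prefix $v$. Hence $w_\ell(S_i)\ge1$ for all $i$. The demands sum to one, so $\ell$ is feasible for both duals, and $z^*,\phi^*\le m$.

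*The cuts.* We show that $d(F)\le2u(F)/q$ for every edge set $F$. This is trivial if $F$ contains a heavy edge, so assume that it does not. Then $F$ separates a set only if some leaf of its box is unreachable from $r$.

Given the type, a fixed string $v$ is a prefix of the random box with probability $n_{|v|}/q^{2|v|}$. This equals $u(e_v)$ at a wide level and $u(e_v)/q$ at a narrow level. So the probability that $F$ contains $e_v$ for some narrow-level prefix $v$ of the box is at most $u(F)/q$.

Suppose that this does not happen, and that a leaf $x$ of the box is unreachable. Then $e_x\in F$. For each $i$, the set $F$ contains exactly one of $e_{x_{2i-1}}$ and $e_{x_{2i}}$, namely the one at the wide level. Thus $F$ and $x$ *determine the type*. For a fixed $x$, the probability that this type is chosen and that $x$ lies in the box is $2^{-g}u(e_x)$. Summing over the leaves with $e_x\in F$ bounds the probability of this second case by $u(F)/q$.

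It follows that $\sigma^*\ge q/2$. A multicut has $d(F)=1$, so $\mathrm{OPT}\ge q/2$ as well. ∎

## 5 General Digraphs

Finally, we show that some restriction on the digraph is needed in Theorems 3.1 and 4.1.

**Theorem 5.1** For every fixed $\epsilon>0$, it is NP-hard to approximate directed Steiner multicut in general digraphs within a factor of $2^{\log^{1-\epsilon}s}$, where $s$ is the size of the instance. Moreover, for every prime $p$ there is an instance with $k=t=p+1$ and $\mathrm{OPT}\ge(t/2)\,\phi^*$.

*Proof:* Consider a monotone formula that is an AND of clauses, where each clause is an OR of terms and each term is an AND of variables. Create a root $r$ and a node for each variable and each term. Join $r$ to each variable by an edge of capacity one. Join each variable to the terms containing it, and each term to $r$, by edges whose capacity exceeds the number of variables. The terms of each clause, together with $r$, form a terminal set.

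An optimal multicut uses only unit edges. Such a set of edges separates a clause exactly when it includes the edges to all variables of one of its terms. So $\mathrm{OPT}$ is the least number of true variables in a satisfying assignment. Dinur and Safra [5] proved that this number is NP-hard to approximate within $2^{\log^{1-o(1)}s}$, which gives the first claim.

For the second claim, let the variables be the points of the affine plane of order $p$, the terms its lines, and the clauses its $p+1$ parallel classes. Every connector uses at least $p$ of the $p^2$ unit edges, so $\phi^*\le p$. A satisfying assignment contains a line in each direction. Two such lines share one point, so it contains at least $p+(p-1)+\dots+1=p(p+1)/2$ points. ∎
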